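# Sample first, regularise later: minimax value recommendation for every symmetric regulariser

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender regret measures how well a bandit algorithm estimates a target of regularised reinforcement learning. The regret depends on the regulariser, and we ask whether the sampler has to depend on it too. For values, we show that it does not. One algorithm, given no regulariser and no temperature, returns a vector whose regularised value is minimax optimal for every permutation-invariant convex regulariser, up to a factor polylogarithmic in the number of arms $K$ in the budget $T$. We also give a formula for the minimax regret. For sparsemax at unit noise and temperature it is $T^{-1/2}+(K/T)^{3/4}$ up to logarithms, whereas uniform sampling suffers $\sqrt{K/T}$. For strongly convex regularisers and large budgets, choosing the regulariser after sampling multiplies the required budget by exactly $1+\frac13+\dots+\frac1{2K-1}$. For policies, or without symmetry, the multiplier can be of order $K$.

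## 1 Introduction

Regularised reinforcement learning (RL) replaces the maximum in a Bellman backup by a smoothed maximum, such as log-sum-exp or the sparsemax value. The smoothed value must be estimated from a limited number of samples. The regulariser and its temperature are usually tuned, and samplers such as E3W (Dam et al., 2021) depend on both, so each new choice leads to a new search.

Vucetic et al. (2026) formalise this estimation problem through the *recommender regret*. For values, they prove a lower bound of order $\sigma/\sqrt T$, and an upper bound of order $\sigma\sqrt{K/T}$, up to logarithms, for uniform sampling. They suggest regulariser-specific algorithms as the route to tighter bounds. Their regret is thus aware of the regulariser while their preferred sampler ignores it. This raises a question: **does a sampler need to know the regulariser in order to recommend well?**

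We answer it for *symmetric* regularisers, those invariant under relabelling the arms. Our contributions are the following.

- We define a **crowding coefficient**, and prove that it lower bounds the value regret of every algorithm, including those that know the regulariser (Theorem 1).
- We give a **regulariser-blind algorithm** that matches this bound for all symmetric regularisers at once, up to a polylogarithmic factor in the budget (Theorem 3 and Corollary 4). No smoothness or separability is assumed.
- We evaluate the coefficient for separable regularisers. For Tsallis entropy of index $q>1$, the rate $\sigma/\sqrt T$ begins at a budget of order $K^{2q-1}$, up to logarithms (Proposition 5).
- We find the **exact large-budget price of blindness**, and show that it can become linear in $K$ for policies and for asymmetric regularisers (Theorem 6 and Proposition 7).

## 2 Background and related work

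### 2.1 Recommender bandit problems

There are $K\ge2$ arms. Arm $a$ yields independent draws from a $\sigma$-sub-Gaussian distribution with mean $\mu_a$. The parameter $\sigma$ is known and $\mu\in\mathbb R^K$ is unrestricted. A *sampler* makes at most $T$ pulls, choosing each from the history and its own randomness. A *recommendation* is any function of the final history and that randomness. An *algorithm* consists of both. It is *blind* if its sampler does not depend on the regulariser.

We write $\gamma=\mathbb E|Z|\approx0.80$ for a standard normal $Z$. The letters $c$ and $C$ denote positive universal constants.

### 2.2 Regularised values

A regulariser is a lower semicontinuous convex function $\Omega:\Delta_K\to\mathbb R\cup\{+\infty\}$ on the simplex, not identically infinite. We absorb the inverse temperature $\omega$ into $\Omega$. The regularised value is

$$V_\Omega(\mu)=\max_{\pi\in\Delta_K}\ \langle\pi,\mu\rangle-\Omega(\pi),$$

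and $\Pi_\Omega(\mu)$ is the set of maximisers. The minimax value recommender regret is

$$R_\Omega(T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,|\hat V-V_\Omega(\mu)|,$$

where the algorithms may know $\Omega$. We use three elementary facts.

- **(V1)** If $\pi\in\Pi_\Omega(\mu)$, then $V_\Omega(\nu)\ge V_\Omega(\mu)+\langle\pi,\nu-\mu\rangle$ for all $\nu$. Hence $V_\Omega$ is nondecreasing and 1-Lipschitz in $\|\cdot\|_\infty$, and $V_\Omega(\mu+t\mathbf 1)=V_\Omega(\mu)+t$.
- **(V2)** If $\Omega$ is symmetric, so is $V_\Omega$. Every optimal policy has $\pi_a\ge\pi_{a'}$ whenever $\mu_a>\mu_{a'}$, since otherwise a swap would improve it.
- **(V3)** If $\Omega$ is symmetric, some optimal policy has $\pi_a\ge\pi_{a'}$ whenever $\mu_a\ge\mu_{a'}$. To obtain one, average an optimal policy over the permutations that fix $\mu$.

On Gaussian instances with $\mu=t\mathbf 1$, recommending the value amounts to estimating $t$ from $T$ independent observations. This recovers the lower bound of Vucetic et al. (2026) in the form

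$$R_\Omega(T)\ge\gamma\sigma/\sqrt T.\tag{1}$$

### 2.3 Prior work in value estimation

Recommender regret extends the multi-armed sampling framework of Pedramfar and Ravanbakhsh (2025). For entropy, Xiao et al. (2019) showed that sampling from the softmax policy is asymptotically efficient, and Baharav et al. (2024) estimate the softmax normalising constant adaptively.

For a known smooth function, Baharav et al. (2022) sample according to an estimated gradient and linearise. For sparsemax at unit noise and temperature, the usual bound on the linearisation remainder is of order $K^2/T$. At $T=K^3$, both this approach and uniform sampling guarantee an error of about $1/K$. We show that the minimax error there is $K^{-3/2}$, up to logarithms.

Non-smooth functionals of a Gaussian mean were studied under equal allocation by Cai and Low (2011). Wang et al. (2022) treat quantiles and trimmed means of infinite-armed bandits. A recent preprint (arXiv:2612.11476) studies the optimal value of a linear bandit with a known action set, including the case of an $\ell_1$ norm. In all these works the target is fixed before sampling.

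Our tools have several sources:

- The algorithm combines Sequential Halving (Karnin et al., 2013) with multilevel Monte Carlo (Giles, 2008; Giles and Haji-Ali, 2019), a close relative of precision sampling (Andoni et al., 2011). It uses the variational formula for top-$k$ sums (Rockafellar and Uryasev, 2000).
- The lower bound reduces to counting hidden biased arms, a problem studied by Lee and Valiant (2021). Its coupling of reward streams is in the spirit of Simchowitz et al. (2017).
- Allocations inversely proportional to rank appear in best-arm identification (Audibert et al., 2010; Abbasi-Yadkori et al., 2018).
- The aim of serving many symmetric functionals with one summary comes from distribution estimation and streaming (Acharya et al., 2017; Han et al., 2018; Błasiok et al., 2017).

## 3 Value recommender regret of symmetric regularisers

### 3.1 A notion of crowding

Let $\epsilon=\sigma/\sqrt T$. Spreading the budget over a set $B$ of arms measures each of them to accuracy $\epsilon\sqrt{|B|}$. We call $B$ an **$\epsilon$-crowd** of $\mu$ if its means are closer together than this:

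$$\max_{a\in B}\mu_a-\min_{a\in B}\mu_a\le\epsilon\sqrt{|B|}.$$

Under that allocation, the average mean of a subset $A\subseteq B$ is measured to accuracy $\epsilon\sqrt{|B|/|A|}$. The subset enters the value with weight $\pi(A)=\sum_{a\in A}\pi_a$. This motivates the **crowding coefficient**

$$\kappa_\Omega(\epsilon)=\sup\Big\{\pi(A)\sqrt{|B|/|A|}\ :\ \mu\in\mathbb R^K,\ \pi\in\Pi_\Omega(\mu),\ \emptyset\ne A\subseteq B,\ B\text{ an $\epsilon$-crowd of }\mu\Big\},$$

and the rate function

$$\rho_\Omega(\epsilon)=\epsilon\,\kappa_\Omega(\epsilon).$$

The coefficient is nondecreasing in $\epsilon$. It is at most $\sqrt K$, and taking $\mu=0$ and $A=B=[K]$ shows that it is at least 1. In particular,

$$\lambda\rho_\Omega(\epsilon)\le\rho_\Omega(\lambda\epsilon)\qquad\text{for }\lambda\ge1.\tag{2}$$

### 3.2 Lower bounds on the value regret

**Theorem 1 (Lower bound for regulariser-aware algorithms).** *For every symmetric $\Omega$ and every $T\ge K$,*

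$$R_\Omega(T)\ \ge\ \frac1{14400}\,\rho_\Omega\Big(\frac{\sigma}{32\sqrt T}\Big)\ \ge\ \rho_\Omega\Big(\frac{c\sigma}{\sqrt T}\Big).$$

*The bound already holds for Gaussian rewards.*

The proof, in Appendix A, raises a random set of arms from the bottom of a crowd to just above its top. By symmetry, the value depends almost only on how many arms were raised. An algorithm can resolve only part of the crowd, so it cannot determine that number. A different obstruction applies to uniform sampling.

**Proposition 2 (Lower bound for non-adaptive samplers).** *Let $\Omega$ be real-valued. If the arms are chosen independently of the rewards, every recommendation has worst-case expected value regret at least $\gamma\sigma\sqrt{K/T}$.*

The proof is in Appendix D. A blind sampler that approaches Theorem 1 must therefore be adaptive.

### 3.3 An algorithm for all symmetric regularisers

Given a confidence level $\delta\in(0,1)$, set

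$$J=\lfloor\log_2K\rfloor+1,\qquad L=\ln(4K^3/\delta),\qquad b=\frac{T}{4J^2},\qquad\eta=\sigma\sqrt{8L/b},$$

and assume $b\ge K$. **Multilevel Halving** has three phases.

**Phase 1: split the arms into shells.** Let $\mathcal A_1=[K]$. While $n_i=|\mathcal A_i|\ge1$, pull every arm of $\mathcal A_i$ afresh $\lceil b/n_i\rceil$ times. Let $\mathcal A_{i+1}$ consist of the $\lfloor n_i/2\rfloor$ arms with the largest averages in this round. The $J$ *shells* $D_i=\mathcal A_i\setminus\mathcal A_{i+1}$ partition the arms.

**Phase 2: sample each shell at several precisions.** Fix a shell $D$ of size $n$, and give each of its arms a fresh stream of rewards. For $0\le j\le\log_2n$, let $\bar r_{a,j}$ be the average of the first $2^j\lceil b/n\rceil$ rewards of arm $a$. Define

$$w_j=\eta\sqrt{n2^{-j}},\qquad \ell_{a,j}=\max_{j'\le j}\,(\bar r_{a,j'}-w_{j'}/2).$$

Only some of these lower confidence bounds are observed. Observe $\ell_{a,0}$ for every $a\in D$. For each $j\ge1$, draw a multiset $I_j$ of $m_j=\lceil n2^{-j}\rceil$ independent uniform arms of $D$, and observe their streams up to level $j$.

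**Phase 3: build a surrogate for each shell.** For $1\le k\le n$, let $j_k$ be the largest integer with $2^{j_k}\le\max\{1,k/L\}$, and put

$$\hat G_k(\tau)=\sum_{a\in D}(\ell_{a,0}-\tau)_++\sum_{j=1}^{j_k}\frac{n}{m_j}\sum_{a\in I_j}\big[(\ell_{a,j}-\tau)_+-(\ell_{a,j-1}-\tau)_+\big],\tag{3}$$

$$\hat S_k=\inf_{\tau\in\mathbb R}\{k\tau+\hat G_k(\tau)\},\qquad e_k=4\eta\sqrt{nkJL},\qquad \hat S_0=e_0=0.$$

Let $\tilde S$ be the least concave majorant of $k\mapsto\hat S_k-e_k$ on $\{0,\dots,n\}$. The shell contributes the $n$ increments $\tilde S_k-\tilde S_{k-1}$. The output $\tilde Q\in\mathbb R^K$ lists the increments of all shells.

Each halving round uses at most $2b$ pulls. In each shell, level 0 uses at most $2b$ pulls and every other level at most $4b$. The total is at most $4bJ^2=T$.

The vector $\tilde Q$ approximates the sorted partial sums of the means in each shell. It is not intended to estimate individual means.

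**Theorem 3 (One vector recommends every symmetric value).** *Let $T\ge4KJ^2$. With probability at least $1-\delta$, simultaneously for all symmetric $\Omega$,*

$$0\ \le\ V_\Omega(\mu)-V_\Omega(\tilde Q)\ \le\ 20J^{5/2}L^{1/2}\,\rho_\Omega\big(12\sigma J\sqrt{L/T}\big).$$

*With $\delta=K^{-4}$, for every symmetric $\Omega$,*

$$\mathbb E\,|V_\Omega(\tilde Q)-V_\Omega(\mu)|\le\rho_\Omega\big(C\sigma(\ln K)^{9/2}/\sqrt T\big).$$

The proof is in Appendix C. The multilevel correction estimates a top-$k$ sum with an error that grows as $\sqrt k$, where a bound on each mean separately would give $k$. Halving ensures that the heavily weighted arms of each shell belong to a crowd of comparable size, whichever regulariser is chosen later. Comparing Theorems 1 and 3 gives our main conclusion.

**Corollary 4 (Blind sampling is minimax optimal up to logarithms).** *Let $T\ge K$. With a budget of $\lceil CT(\ln K)^9\rceil$, Multilevel Halving has worst-case expected value regret at most $R_\Omega(T)$ for every symmetric $\Omega$.*

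### 3.4 Rates for common regularisers

**Proposition 5 (Separable regularisers).** *Let $\Omega(\pi)=\omega^{-1}\sum_a\varphi(\pi_a)$, where $\varphi$ is continuous and strictly convex on $[0,1]$ and continuously differentiable on $(0,1]$. Define*

$$\Psi(\epsilon)=\max\big\{np\ :\ n\in[K],\ p\in[1/n,1],\ \varphi'(p)-\varphi'(1/n)\le\omega\epsilon\sqrt n\big\}.$$

*Then $\kappa_\Omega(\epsilon)^2\le\Psi(\epsilon)\le8\,\kappa_\Omega(\sqrt2\epsilon)^2$.*

The proof is in Appendix D. For entropy, $\varphi(p)=p\ln p$, solving the constraint gives $\Psi(\epsilon)=\min\{K,e^{\omega\epsilon\sqrt K}\}$. For Tsallis entropy, $\varphi(p)=p^q/(q(q-1))$ with $q>1$, it gives

$$\Psi(\epsilon)=\min\Big\{K,\ \big(1+(q-1)\omega\epsilon K^{q-1/2}\big)^{1/(q-1)}\Big\}.$$

If $\Omega$ only imposes the cap $\pi_a\le1/k$, then $\pi(A)^2\le|A|/k$, with equality attainable at $\mu=0$. Hence $\kappa_\Omega^2=K/k$.

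**Table 1.** The rate function, with $h=\sigma\sqrt{K/T}$. Constants depend only on $q$.

| Regulariser | Order of $\rho_\Omega(\sigma/\sqrt T)$ | Budget from which it is $O(\sigma/\sqrt T)$ |
|---|---|---|
| None | $h$ | never |
| Cap $\pi_a\le1/k$ | $h/\sqrt k$ | only if $k\asymp K$ |
| Entropy | $\min\{h,\ e^{\Theta(\omega h)}\sigma/\sqrt T\}$ | $\omega^2\sigma^2K$ |
| Tsallis, $q>1$ | $\sigma/\sqrt T+h\min\{1,\omega h\}^{1/(2q-2)}$ | $\omega^2\sigma^2K^{2q-1}$ |
| Sparsemax, $q=2$ | $\sigma/\sqrt T+\min\{h,\ \sqrt\omega\,h^{3/2}\}$ | $\omega^2\sigma^2K^3$ |

The first two rows are included for comparison, and we claim no novelty for them. For fixed $q>1$ and $T\ge4KJ^2$, the last two rows give $R_\Omega(T)$ up to factors polylogarithmic in $K$. So although (1) is the same for all regularisers, the budget at which it becomes attainable varies polynomially between them.

**Limitations of the analysis.** The exponent 9 in Corollary 4 is unlikely to be optimal, and we have not tuned or tested Multilevel Halving for practical budgets. The optimality is stated in terms of the budget. Where $\rho_\Omega$ changes quickly, as it does for entropy near $T=\omega^2\sigma^2K$, this is weaker than optimality of the regret up to logarithms.

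## 4 The exact price of choosing the regulariser late

Some logarithmic loss in Corollary 4 is necessary, and for large budgets it can be computed. In this section rewards are $\mathcal N(\mu_a,\sigma^2)$, $K$ is fixed, and an algorithm is specified for each $T$. Define its *cost* by

$$\operatorname{cost}(\Omega)=\limsup_{T\to\infty}\ \frac{T}{\gamma^2\sigma^2}\Big(\sup_\mu\mathbb E\,|\hat V-V_\Omega(\mu)|\Big)^2.$$

This is the factor by which its budget must grow to reach (1). Let

$$\Lambda_K=\sum_{k=1}^K\frac1{2k-1}=\tfrac12\ln K+O(1).$$

The **rank sampler** first pulls each arm $\lceil T^{2/3}\rceil$ times. It then gives the arm of empirical rank $k$ a fraction $1/((2k-1)\Lambda_K)$ of the remaining budget.

**Theorem 6 (Exact price of blindness).** *Let $\Omega$ be real-valued and strongly convex.*

1. *The smallest cost of an algorithm that knows $\Omega$ is $1$.*
2. *If $\Omega$ is symmetric, the rank sampler admits a recommendation of cost at most $\Lambda_K$.*
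3. *If $\Omega$ is symmetric and a sampler does not depend on $\omega$, then $\sup_{\omega>0}\operatorname{cost}(\Omega/\omega)\ge\Lambda_K$. This holds even if the sampler knows $\Omega$ and the recommendation knows $\omega$.*

Leaving only the temperature open therefore costs as much as leaving the whole symmetric regulariser open. The cost is modest: $\Lambda_{20}<2.5$, while uniform sampling on 20 arms has cost at least 20 by Proposition 2. The next result shows that both symmetry and the restriction to values are needed.

**Proposition 7 (When the sampler must know the regulariser).**

1. *Let $\Omega=\mathrm{KL}(\cdot\,\|\,\pi_{\rm ref})$ with $\pi_{\rm ref}$ of full support. A sampler that does not depend on $\pi_{\rm ref}$ has $\sup_{\pi_{\rm ref}}\operatorname{cost}(\Omega)\ge K$.*
2. *There are symmetric, real-valued, strongly convex regularisers $\Omega_1,\dots,\Omega_{\lfloor K/2\rfloor}$ with the following property. Write*
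$$r_i=\limsup_{T\to\infty}\sqrt T\,\sup_\mu\mathbb E\,\|\hat\pi-\nabla V_{\Omega_i}(\mu)\|_2.$$
*An algorithm that knows $i$ achieves $r_i\le C\sigma$. Any sampler that does not depend on $i$ has $\max_ir_i\ge c\sigma\sqrt K$, whatever the recommendations.*

Both results are proved in Appendix D.

## 5 Conclusion

Up to logarithmic factors in the budget, the minimax value recommender regret of a symmetric regulariser is determined by how strongly its policies can concentrate within a crowd of arms. One adaptive sampler attains this rate for all such regularisers, so the regulariser and temperature can be chosen after the data are collected. We leave open whether a budget factor of $O(\log K)$ suffices at every $T$, and how the price of blindness grows with depth in tree search.

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.
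- J. Acharya, H. Das, A. Orlitsky and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.
- A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.
- T. Baharav, G. Cheng, M. Pilanci and D. Tse. Approximate function evaluation via multi-armed bandits. *AISTATS*, 2022.
- T. Baharav et al. Adaptive sampling for efficient softmax approximation. *NeurIPS*, 2024.
- J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer and L. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- T. Dam, C. D'Eramo, J. Peters and J. Pajarinen. Convex regularization in Monte-Carlo tree search. *ICML*, 2021.
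- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.
- Y. Han, J. Jiao and T. Weissman. Local moment matching. *COLT*, 2018.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- J. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- *Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity.* arXiv:2612.11476, 2026.
- M. Pedramfar and S. Ravanbakhsh. Multi-armed sampling problem and the end of exploration. arXiv:2507.10797, 2025.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- M. Simchowitz, K. Jamieson and B. Recht. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
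- D. Vucetic, A. Larouche, M. Pedramfar, A. Durand and G. Gidel. Recommender regret for improving regularised RL estimation with bandits and MCTS. arXiv:2610.32910, 2026.
- Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.
- C. Xiao, R. Huang, J. Mei, D. Schuurmans and M. Müller. Maximum entropy Monte-Carlo planning. *NeurIPS*, 2019.

## A Proof of Theorem 1

Write $V=V_\Omega$ and $\epsilon=\sigma/(32\sqrt T)$. Fix $(\mu,\pi,A,B)$ as in the definition of $\kappa_\Omega(\epsilon)$, and set

$$n=|B|,\qquad k=|A|,\qquad h=\epsilon\sqrt n,\qquad W=\pi(A)\sqrt{n/k}.$$

It suffices to show $R_\Omega(T)\ge\epsilon W/14400$. The second inequality of the theorem then follows from (2).

By (V2), we may label $B=[n]$ so that $\mu_a$ and $\pi_a$ are both nonincreasing on $B$. We may take $A=[k]$, since this can only increase $W$. If $W\le14400$, the claim follows from (1). Assume $W>14400$, so that $n\ge14400^2k$.

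Let $u=\lfloor n/4\rfloor$, which satisfies $u\ge n/5$ and $u\ge16k$. Let $U$ consist of the last $2u$ arms of $B$. For $X\subseteq U$, obtain $\mu^X$ from $\mu$ by raising every mean in $X$ to $\mu_1+h$. No mean moves by more than $2h$. Let $f(N)$ be the average of $V(\mu^X)$ over all $X\subseteq U$ of size $N$. Since $V$ is nondecreasing, so is $f$.

**Step 1: the value is nearly a function of $|X|$.** Suppose $X$ and $X'$ differ by exchanging one arm. After a transposition, $\mu^X$ and $\mu^{X'}$ differ in a single coordinate, by at most $h$. In both vectors that coordinate is no larger than the means of the $n-2u\ge n/2$ arms in $B\setminus U$. The policies of (V3) therefore give it weight at most $2/n$, and (V1) yields

$$|V(\mu^X)-V(\mu^{X'})|\le2h/n.$$

Now draw a uniform set of size $N$ one element at a time. The completions following two possible choices of the next element correspond under the transposition of those two arms, which changes the final set by at most one exchange. Each increment of the Doob martingale of $V(\mu^X)$ thus has conditional range at most $2h/n$, and variance at most $h^2/n^2$. The total variance is at most $Nh^2/n^2\le\epsilon^2$. For every exchangeable law of $X$, it follows that

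$$\mathbb E\,|V(\mu^X)-f(|X|)|\le\epsilon.\tag{4}$$

**Step 2: $f$ rises over a short window.** Let $|X|=k$ and sort $\mu^X$ in decreasing order within $B$. The result dominates $\mu$ coordinatewise and exceeds it by at least $h$ on $[k]$. By symmetry and (V1), $f(k)-f(0)\ge h\pi(A)$. Hence some integer $i$ with $0\le i<\lceil\sqrt k\rceil$ satisfies

$$\Gamma:=f((i+1)^2)-f(i^2)\ \ge\ \frac{h\pi(A)}{2\sqrt k}=\frac{\epsilon W}2.$$

Let $g(N)$ be $f(N)-f(i^2)$ clipped to $[0,\Gamma]$. Then $g(N)=0$ for $N\le i^2$, and $g(N)=\Gamma$ for $N\ge(i+1)^2$.

**Step 3: a prior under which $g$ varies.** Let $N\sim\mathrm{Bin}(2u,\theta)$ with $2u\theta=z^2$, and put $\Phi(z)=\mathbb Eg(N)$. For $0\le z\le i+3$ we have $z^2\le16k\le u$, so $\theta\le1/2$. Since $\operatorname{Var}N\le z^2$, Chebyshev's inequality gives

$$\Phi((i-2)_+)\le\Gamma/4,\qquad\Phi(i+3)\ge3\Gamma/4.$$

By the mean value theorem, $\Phi'(z)\ge\Gamma/10$ at some intermediate $z$. Differentiating the binomial likelihood and applying Cauchy–Schwarz gives

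$$\Phi'(z)=\frac{2\operatorname{Cov}(g(N),N)}{z(1-\theta)}\le3\sqrt{\operatorname{Var}g(N)}.$$

Fix the corresponding $\theta$, so that $\operatorname{Var}g(N)\ge\Gamma^2/900$. Our prior includes each arm of $U$ in $X$ independently with probability $\theta$. Rewards are Gaussian with means $\mu^X$ and variance $\sigma^2$.

**Step 4: the algorithm reads at most half of $X$.** Let $M=\lceil2T/u\rceil$. Since $T\ge u$, we have $M\le3T/u\le15T/n$.

For each $a\in U$, independently of $X$, prepare two reward streams, with means $\mu_a$ and $\mu_1+h$. Couple their first $M$ entries maximally. The algorithm receives the second stream if $a\in X$, and the first otherwise. By Pinsker's inequality, the two initial segments differ with probability at most

$$h\sqrt M/\sigma\le\sqrt{15}/32<1/8.$$

By Markov's inequality, with probability at least $1/2$ they differ for at most $u/2$ arms.

Condition on all streams, including those outside $U$, and on the algorithm's randomness, and suppose that this event holds. To run the algorithm we need the bit $\mathbf 1\{a\in X\}$ only if the initial segments of $a$ differ, or if $a$ is pulled more than $M$ times. The second case concerns at most $T/M\le u/2$ arms. So $\hat V$ is computed by a decision tree that reads at most $u$ of the $2u$ independent bits. Extend the tree to read exactly $u$.

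**Step 5: conclusion.** Let $N_1$ and $N_2$ count the ones among the read and unread bits. Both are $\mathrm{Bin}(u,\theta)$, and $N_2$ is independent of the path through the tree. Let $\hat g$ be $\hat V-f(i^2)$ clipped to $[0,\Gamma]$. Under the conditioning of Step 4,

$$\mathbb E\,(\hat g-g(|X|))^2\ \ge\ \mathbb E\operatorname{Var}\big(g(N_1+N_2)\mid N_1\big)\ \ge\ \tfrac12\operatorname{Var}g(N_1+N_2)\ \ge\ \frac{\Gamma^2}{1800}.$$

The middle step is the Efron–Stein inequality for a symmetric function of two i.i.d. variables. As $|\hat g-g|\le\Gamma$, the conditional mean absolute error is at least $\Gamma/1800$.

Clipping does not increase distances. Removing the conditioning and applying (4), we obtain

$$\mathbb E\,|\hat V-V(\mu^X)|\ \ge\ \frac{\Gamma}{3600}-\epsilon\ \ge\ \epsilon\Big(\frac W{7200}-1\Big)\ \ge\ \frac{\epsilon W}{14400}.\qquad\blacksquare$$

## B Supporting results

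**Lemma 8 (Policies cannot concentrate within a shell).** *With probability at least $1-4Ke^{-L}$, the following holds for every symmetric $\Omega$, every $\pi\in\Pi_\Omega(\mu)$, every $i$ and every nonempty $A\subseteq D_i$:*

$$\pi(A)\sqrt{n_i/|A|}\le5\kappa_\Omega(2\eta).$$

*Proof.* Phase 1 computes at most $2K$ averages. An average of round $i$ misses its mean by more than $\eta\sqrt{n_i}/2$ with conditional probability at most $2e^{-L}$. Assume that none does. Then

$$\mu_a-\mu_{a'}\le\eta\sqrt{n_i}\qquad\text{for all }a\in D_i,\ a'\in\mathcal A_{i+1}.\tag{5}$$

Call an arm *heavy* if $\pi_a>8/n_i$, and *light* otherwise. Split $A$ into its light part $A_0$ and its heavy part $A_1$. Since $\pi(A_0)^2\le\pi(A_0)\le8|A|/n_i$, the light part contributes at most $\sqrt8$ to the left side of the claim.

Suppose $A_1\ne\emptyset$, so that $n_i>8$. Fewer than $n_i/8$ arms are heavy, so $\mathcal A_{i+1}$ contains at least $(n_i-1)/2-n_i/8\ge n_i/4$ light arms. Let $B$ consist of these arms together with $A_1$.

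By (V2), every heavy arm has mean at least that of every light arm. By (5), the means in $B$ therefore span at most $\eta\sqrt{n_i}\le2\eta\sqrt{|B|}$. Thus $B$ is a $2\eta$-crowd, and

$$\pi(A_1)\sqrt{n_i/|A|}\le2\pi(A_1)\sqrt{|B|/|A_1|}\le2\kappa_\Omega(2\eta).$$

Add the two parts and use $\kappa_\Omega\ge1$. $\blacksquare$

**Lemma 9 (Top-$k$ sums).** *For a shell $D$, let $S_k$ be the sum of its $k$ largest means. With probability at least $1-2(K+K^2)Je^{-L}$, we have $|\hat S_k-S_k|\le e_k$ for every shell and every $k$.*

*Proof.* Condition on Phase 1. Outside an event of probability $2KJe^{-L}$, all the averages of Phase 2, observed or not, satisfy $|\bar r_{a,j}-\mu_a|\le w_j/2$. Condition on such streams. Then $\ell_{a,j}$ is nondecreasing in $j$, and

$$\mu_a-w_j\le\ell_{a,j}\le\mu_a.$$

Only the multisets $I_j$ remain random.

Fix a shell of size $n$ and an index $k$. Let $h=\eta\sqrt n$, and let $A$ be a set of $k$ best arms of the shell. Let $\hat G_A$ be the sum (3) restricted to the terms with $a\in A$. Every term of (3) is nonnegative, so $\hat G_k\ge\hat G_A$. Telescoping gives

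$$\mathbb E\,\hat G_A(\tau)=G_A(\tau):=\sum_{a\in A}(\ell_{a,j_k}-\tau)_+.$$

The random part of $\hat G_A(\tau)$ is a sum of independent terms, one per draw. A term at level $j\in[1,j_k]$ lies in $[0,2^jw_{j-1}]\subseteq[0,h\sqrt{2k/L}]$. It vanishes unless the drawn arm is in $A$, so the variances at level $j$ sum to at most

$$m_j\Big(\frac n{m_j}\Big)^2w_{j-1}^2\,\frac kn\le2h^2k.$$

By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$|\hat G_A(\tau)-G_A(\tau)|\le2h\sqrt{kJL}+\tfrac23h\sqrt{2kL}\le3h\sqrt{kJL}.\tag{6}$$

The function $\hat G_A-G_A$ is continuous, piecewise linear, and constant near $\pm\infty$. Its breakpoints are among the at most $kJ$ numbers $\ell_{a,j}$ with $a\in A$, which are fixed by the conditioning. A union bound over breakpoints, indices $k$ and shells gives (6) for all $\tau$, with failure probability at most $2K^2Je^{-L}$.

For every $\tau$ we then have

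$$k\tau+\hat G_k(\tau)\ \ge\ \sum_{a\in A}\ell_{a,j_k}-3h\sqrt{kJL}\ \ge\ S_k-kw_{j_k}-3h\sqrt{kJL}.$$

Since $2^{j_k}>k/(2L)$ and $J\ge2$, we have $kw_{j_k}\le h\sqrt{kJL}$. Hence $\hat S_k\ge S_k-e_k$.

Conversely, let $\tau$ be the $k$th largest mean of the shell. Arms outside $A$ have $\ell_{a,j}\le\tau$, so $\hat G_k(\tau)=\hat G_A(\tau)$. Also $k\tau+G_A(\tau)\le S_k$. By (6), $\hat S_k\le S_k+e_k$. $\blacksquare$

The last lemma is a standard Gaussian-prior argument.

**Lemma 10 (Local lower bound for a fixed sampler).** *Let rewards be Gaussian. Fix $\mu^0\in\mathbb R^K$ and a sampler for each $T$. There is $d\in\Delta_K$ such that, for every $F:\mathbb R^K\to\mathbb R$ with Lipschitz gradient and all recommendations $\hat F$,*

$$\limsup_{T\to\infty}\sqrt T\,\sup_\mu\mathbb E\,|\hat F-F(\mu)|\ \ge\ \gamma\sigma\Big(\sum_a\frac{(\partial_aF(\mu^0))^2}{d_a}\Big)^{1/2}.$$

*Here $0/0=0$, and $x/0=\infty$ for $x>0$.*

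*Proof.* We may assume that exactly $T$ pulls are made. Draw $\mu\sim\mathcal N(\mu^0,T^{-2/3}I)$. Replacing $F$ by its linearisation at $\mu^0$ changes the Bayes risk by $O(T^{-2/3})$.

Let $N_a$ be the number of pulls of arm $a$. For any sampler, the posterior coordinates are independent Gaussians with variances $\sigma^2/(N_a+\sigma^2T^{2/3})$. The Bayes risk for the linearisation is therefore

$$\gamma\sigma\,\mathbb E\Big(\sum_a\frac{(\partial_aF(\mu^0))^2}{N_a+\sigma^2T^{2/3}}\Big)^{1/2}.$$

The integrand is the Euclidean norm of a vector of nonnegative convex functions of $(N_a)$, so it is convex. Apply Jensen's inequality, and let $d$ be a subsequential limit of $(\mathbb EN_a/T)_a$. This limit does not depend on $F$. $\blacksquare$

## C Proof of Theorem 3

Since $2\le J\le K$, Lemmas 8 and 9 hold together with probability at least $1-4K^3e^{-L}=1-\delta$. Work on this event. In each shell, $k\mapsto S_k$ is concave and dominates $\hat S_k-e_k$, so

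$$0\le S_k-\tilde S_k\le2e_k.\tag{7}$$

Fix a symmetric $\Omega$. Number the arms of each shell in decreasing order of mean. By symmetry, we may place the $k$th increment of $\tilde S$ on the $k$th arm. Then $\mu$ and $\tilde Q$ are both nonincreasing in each shell, and so are the policies $\pi\in\Pi_\Omega(\mu)$ and $\tilde\pi\in\Pi_\Omega(\tilde Q)$ given by (V3). By (V1),

$$\langle\tilde\pi,\mu-\tilde Q\rangle\le V_\Omega(\mu)-V_\Omega(\tilde Q)\le\langle\pi,\mu-\tilde Q\rangle.\tag{8}$$

On a shell of size $n$, for $p\in\{\pi,\tilde\pi\}$ and with $p_{n+1}=0$, summation by parts gives

$$\sum_{k=1}^np_k(\mu_k-\tilde Q_k)=\sum_{k=1}^n(p_k-p_{k+1})(S_k-\tilde S_k).$$

By (7), the left side of (8) is nonnegative.

For the right side, Lemma 8 applied to the first $k$ arms of the shell gives $\pi_k\sqrt{nk}\le5\kappa_\Omega(2\eta)$. The shell's contribution is thus at most

$$8\eta\sqrt{nJL}\sum_{k=1}^n\pi_k(\sqrt k-\sqrt{k-1})\ \le\ 40\eta\sqrt{JL}\,\kappa_\Omega(2\eta)\sum_{k=1}^n\frac1k\ \le\ 20J^{3/2}L^{1/2}\rho_\Omega(2\eta).$$

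Summing over the $J$ shells and using $2\eta\le12\sigma J\sqrt{L/T}$ proves the first claim.

**The bound in expectation.** Let $Y=\eta\sqrt K+\max_{a,j}|\bar r_{a,j}-\mu_a|$. Bounding the squared maximum by a sum gives

$$\mathbb E\max_{a,j}|\bar r_{a,j}-\mu_a|^2\le2K^2\sigma^2/b\le K^2\eta^2,$$

so $(\mathbb EY^2)^{1/2}\le2K\eta$.

On every outcome $|\ell_{a,j}-\mu_a|\le Y$, so (3) is within $2KJY$ of $\sum_{a\in D}(\mu_a-\tau)_+$ for all $\tau$. Since $S_k=\min_\tau\{k\tau+\sum_{a\in D}(\mu_a-\tau)_+\}$, we get

$$|\hat S_k-e_k-S_k|\le6KJ\sqrt L\,Y.$$

Because $S$ is concave, the same bound holds for $|\tilde S_k-S_k|$. With the arrangement above, $\|\tilde Q-\mu\|_\infty\le12KJ\sqrt L\,Y$.

Take $\delta=K^{-4}$. By (V1) and Cauchy–Schwarz, the failure event contributes at most $24J\sqrt L\,\eta\le12J\sqrt L\,\rho_\Omega(2\eta)$ to the expected regret. The total is at most $32J^{5/2}L^{1/2}\rho_\Omega(2\eta)$. Both $J$ and $L$ are $O(\ln K)$, so (2) completes the proof. $\blacksquare$

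## D Deferred proofs

### D.1 Proof of Proposition 2

The law of the pull counts does not depend on the instance, so some fixed arm $a$ has $\mathbb EN_a\le T/K$. Use Gaussian rewards, draw $\mu_a\sim\mathcal N(0,s^2)$, and set all other means to $-M$.

A real-valued regulariser is bounded on the simplex. Together with lower semicontinuity, this gives $V_\Omega(\mu)\to\mu_a-\Omega(\mathbf e_a)$ as $M\to\infty$. The convergence holds in $L^1$ by domination.

For every $M$, the Bayes risk for estimating $\mu_a$ is

$$\gamma\,\mathbb E\,(s^{-2}+N_a/\sigma^2)^{-1/2}\ \ge\ \gamma\,\big(s^{-2}+T/(K\sigma^2)\big)^{-1/2}.$$

Let $M\to\infty$ and then $s\to\infty$. $\blacksquare$

### D.2 Proof of Proposition 5

Moving mass from $a$ to $a'$ cannot improve the optimal policy. Hence

$$\varphi'(\pi_a)-\varphi'(\pi_{a'})\le\omega(\mu_a-\mu_{a'})\qquad\text{whenever }\pi_a>0,\tag{9}$$

where $\varphi'(0)$ is the right derivative.

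**First inequality.** Let $B$ be an $\epsilon$-crowd of size $n$. Some $a'\in B$ has $\pi_{a'}\le1/n$, so (9) gives $\pi_a\le\Psi(\epsilon)/n$ for all $a\in B$. Thus $\pi(A)^2\le\pi(A)\le|A|\Psi(\epsilon)/n$ for every $A\subseteq B$.

**Second inequality.** Let $(n,p)$ attain $\Psi(\epsilon)$. The case $n=1$ is trivial, so assume $n\ge2$. Put $k=\lceil1/(2p)\rceil$, so that $k\le1/p$ and $k\le\lceil n/2\rceil$.

Give a set $A$ of $k$ arms the mean $\epsilon\sqrt n$, give $\lfloor n/2\rfloor$ further arms the mean 0, and give all others the mean $-M$. The first two groups form a set $B$ with $|B|\ge n/2$, so $B$ is a $\sqrt2\epsilon$-crowd. The optimal policy is unique, hence constant on each group. Let $x$ and $y$ be its values on the first two groups.

- If $y\ge1/n$, then (9) gives $\varphi'(x)\ge\varphi'(1/n)+\omega\epsilon\sqrt n\ge\varphi'(p)$, so $\pi(A)\ge kp\ge1/2$.
- If $y<1/n$, the second group has mass at most $1/2$. The mass of the third tends to 0 as $M\to\infty$, so $\pi(A)\ge1/2-o(1)$.

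Therefore $\kappa_\Omega(\sqrt2\epsilon)^2\ge n/(8k)\ge np/8$. $\blacksquare$

### D.3 Proof of Theorem 6

Strong convexity of $\Omega$ makes $\nabla V_\Omega$ Lipschitz.

**Parts 1 and 2.** Let $\bar\mu$ be the averages after $\lceil T^{2/3}\rceil$ pulls per arm. Set $\bar\pi=\nabla V_\Omega(\bar\mu)$ and $T'=T-K\lceil T^{2/3}\rceil-K$. Given an allocation $d\in\Delta_K$ computed from $\bar\mu$, pull arm $a$ afresh $\lfloor d_aT'\rfloor+1$ times, obtaining averages $\hat\mu$. Recommend

$$\hat V=V_\Omega(\bar\mu)+\langle\bar\pi,\hat\mu-\bar\mu\rangle.$$

Then $\hat V-V_\Omega(\mu)=\langle\bar\pi,\hat\mu-\mu\rangle+O(\|\bar\mu-\mu\|_2^2)$, and the first term is a centred Gaussian given $\bar\mu$. Uniformly in $\mu$,

$$\mathbb E\,|\hat V-V_\Omega(\mu)|\le\frac{\gamma\sigma}{\sqrt{T'}}\ \mathbb E\Big(\sum_a\frac{\bar\pi_a^2}{d_a}\Big)^{1/2}+O(T^{-2/3}).$$

The choice $d=\bar\pi$ makes the sum equal to 1. Together with (1), this proves part 1.

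For the rank sampler, label the arms by empirical rank. Ties have probability zero, so $\bar\pi$ is nonincreasing by (V2). Part 2 follows from

$$\sum_k\frac{\bar\pi_k^2}{d_k}=\Lambda_K\sum_k(2k-1)\bar\pi_k^2=\Lambda_K\sum_{a,a'}\min\{\bar\pi_a,\bar\pi_{a'}\}^2\le\Lambda_K\sum_{a,a'}\bar\pi_a\bar\pi_{a'}=\Lambda_K.$$

**Part 3.** Let $\mu^0_a=-M^{2a}$ and $\omega_k=M^{-2k-1}$. The policy $\pi^{(k)}=\nabla V_{\Omega/\omega_k}(\mu^0)$ maximises $\langle\pi,\omega_k\mu^0\rangle-\Omega(\pi)$. As $M\to\infty$, the number $\omega_k\mu^0_a$ tends to 0 for $a\le k$, and to $-\infty$ for $a>k$.

Since $\Omega$ is bounded and lower semicontinuous, every limit point of $\pi^{(k)}$ minimises $\Omega$ among the policies supported on $[k]$. By symmetry and strong convexity, that minimiser is uniform on $[k]$. Given $\xi\in(0,1)$, we can therefore fix $M$ so that $\pi^{(k)}_a\ge(1-\xi)/k$ for all $a\le k\le K$.

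Lemma 10 now provides a single $d\in\Delta_K$ with

$$\sup_\omega\operatorname{cost}(\Omega/\omega)\ge(1-\xi)^2P,\qquad P=\max_k\frac1{k^2}\sum_{a\le k}\frac1{d_a}.$$

We may assume $P<\infty$. The partial sums of $1/d_a$ are at most those of $P(2a-1)$. Cauchy–Schwarz, followed by summation by parts against the decreasing weights $(2a-1)^{-2}$, gives

$$\Lambda_K^2\le\sum_a\frac1{(2a-1)^2d_a}\le P\sum_a\frac{2a-1}{(2a-1)^2}=P\Lambda_K.$$

Thus $P\ge\Lambda_K$. Let $\xi\to0$. $\blacksquare$

### D.4 Proof of Proposition 7

**Part 1.** Apply Lemma 10 at $\mu^0=0$, where $\nabla V_\Omega=\pi_{\rm ref}$. Some arm $a$ has $d_a\le1/K$. Let $\pi_{\rm ref}$ tend to $\mathbf e_a$.

**Part 2: construction.** Let $V_0(\mu)=K\ln\sum_ae^{\mu_a/K}$. Its Hessian has norm at most $1/K$ and is positive definite on $\mathbf 1^\perp$.

Let $\mu^0=(-1,\dots,-K)$. Choose a smooth $\chi:\mathbb R^K\to[0,1]$ that is invariant under adding multiples of $\mathbf 1$, equals 1 near $\mu^0$, and is supported where the coordinates of $\mu-\mu^0$ span at most $1/2$. On its support, consecutive coordinates of $\mu$ decrease by at least $1/2$. Put

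$$v=\mathbf e_{2i-1}-\mathbf e_{2i},\qquad\psi(y)=\xi\sqrt{\xi^2+y^2},\qquad\beta(\mu)=\chi(\mu)\,\psi(\langle v,\mu-\mu^0\rangle),$$

$$V_i(\mu)=V_0(\mu)+\sum_P\beta(P\mu),$$

where $P$ ranges over the permutation matrices. The summands have disjoint supports.

We have $0<\psi''\le1$ and $\psi''(0)=1$. On the support of $\chi$, both $\psi$ and $\psi'$ are $O(\xi)$. Thus

$$\nabla^2\beta=\chi\psi''vv^\top+O(\xi),$$

where the error annihilates $\mathbf 1$ and its constant depends only on $K$ and $\chi$. The support is compact modulo $\mathbf 1$. For small enough $\xi>0$, the error therefore has norm at most $1/K$, and $V_i$ is convex with $\|\nabla^2V_i\|\le3$.

Let $\Omega_i$ be the convex conjugate of $V_i$. It is symmetric and $1/3$-strongly convex. Since $V_i-V_0$ is bounded, $\Omega_i$ is finite exactly on $\Delta_K$, and $V_{\Omega_i}=V_i$.

**Part 2: known $i$.** Spend half the budget uniformly to obtain $\bar\mu$. Split the other half between the arms $a,a'$ of empirical ranks $2i-1$ and $2i$. Obtain $\hat\mu$ from $\bar\mu$ by replacing these two coordinates with their fresh averages, and recommend $\nabla V_i(\hat\mu)$.

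Outside an event of probability exponentially small in $T$, uniformly in $\mu$, both $\bar\mu$ and $\hat\mu$ are within $1/10$ of $\mu$ in $\|\cdot\|_\infty$. Suppose that the segment $[\mu,\hat\mu]$ then meets the support of a summand at a point $\nu$. We have $\|\bar\mu-\nu\|_\infty\le1/5$, so $\bar\mu$ and $\nu$ order the arms identically. The direction $P^\top v$ of that summand is therefore $\mathbf e_a-\mathbf e_{a'}$. Integrating the Hessian along the segment gives

$$\|\nabla V_i(\hat\mu)-\nabla V_i(\mu)\|_2\le\sqrt2\,|\langle\mathbf e_a-\mathbf e_{a'},\hat\mu-\mu\rangle|+\frac2K\|\hat\mu-\mu\|_2.$$

For large $T$, both terms have expectation at most $C\sigma/\sqrt T$. On the exceptional event the error is at most $\sqrt2$. Hence $r_i\le C\sigma$.

**Part 2: unknown $i$.** Let $d$ be given by Lemma 10 at $\mu^0$. Some $i\le\lfloor K/2\rfloor$ has $d_{2i-1}\le1/\lfloor K/2\rfloor$. The policy coordinate $F=\partial_{2i-1}V_i$ has Lipschitz gradient, and $\partial_{2i-1}F(\mu^0)\ge\psi''(0)=1$. Lemma 10 gives $r_i\ge\gamma\sigma\sqrt{\lfloor K/2\rfloor}$. $\blacksquare$
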